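# Level Sets of Generalized D-Gap Functions for Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the D-gap function $g_{\alpha\beta}$ of a continuous monotone variational inequality problem in $\mathbb R^n$, built from a generalized distance function of condition number $\kappa$. We show that its strict level sets are homotopy equivalent to those of an explicit function on a convex set. This model also gives the infimum of $g_{\alpha\beta}$ and its lower limit at infinity, whether or not the problem is solvable. The nonempty strict level sets are contractible if $\beta/\alpha\ge\kappa$ and, for solvable problems, if $\beta/\alpha\ge(\kappa-1)^2/(4\kappa)$. Both thresholds are sharp over the class of distance functions with the given $\kappa$. Applications to minimizing and stationary sequences are given.

**Keywords** Variational inequality problems · D-gap functions · Generalized distance functions · Level sets · Minimizing sequences

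## 1 Introduction

In all that follows, $P\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. The problem VIP$(F,P)$ asks for $x^*\in P$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in P.$$
Fix $\beta>\alpha>0$. The regularized gap function [1, 2] and the D-gap function [3, 4] are
$$f_\alpha(\tau):=\max_{x\in P}\Psi_\alpha(x,\tau),\qquad g_{\alpha\beta}:=f_\alpha-f_\beta,$$
where $\Psi_\alpha(x,\tau):=\langle F(\tau),\tau-x\rangle-\alpha\phi(x,\tau)$. The unique maximizer is denoted by $\pi_\alpha(\tau)$. Here $\phi$ is a generalized distance function, that is, a nonnegative $C^1$ function such that

- (C1) $\phi$ vanishes exactly on the diagonal;
- (C2) $\phi(\cdot,\tau)-\frac\mu2\|\cdot\|^2$ is convex for every $\tau$;
- (C3) $\nabla_1\phi(\cdot,\tau)$ is $K$-Lipschitz for every $\tau$;
- (C4) $\nabla_1\phi=-\nabla_2\phi$.

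The moduli satisfy $0<\mu\le K$, and $\kappa:=K/\mu$ is the condition number. In the notation of Ng and Tan [5], $\mu=2\zeta$. One can write $\phi(x,\tau)=\psi(\tau-x)$ with $\psi$ convex (Lemma 2.1). The function $g_{\alpha\beta}$ is nonnegative and vanishes exactly at the solutions. Put
$$g_{\inf}:=\inf_{\tau}g_{\alpha\beta}(\tau),\qquad g_\infty:=\liminf_{\|\tau\|\to\infty}g_{\alpha\beta}(\tau),\qquad L(t):=\{\tau:g_{\alpha\beta}(\tau)<t\}.$$

Fukushima and Pang [6] related minimizing and stationary sequences of $g_{\alpha\beta}$ without assuming that a solution exists. Ng and Tan [5] extended this to nonsmooth $F$ and general $\phi$. The results of [5] involve $g_{\inf}$ without identifying it when it is positive, and they hold alike for all admissible $\phi,\alpha,\beta$. This suggests a question: what does a minimizing sequence approach, and can the choice of $\phi$ create a barrier on the way?

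The related results known to us need more than monotonicity. Bounded level sets are obtained under strong monotonicity in [7, 8], and error bounds under further regularity conditions in [9, 10]. The methods of [11] for merely monotone problems adjust the parameters. A recent general criterion for connected level sets [12] requires that the function increase at infinity and that every stationary point be a global minimizer. Either requirement may fail for $g_{\alpha\beta}$.

We answer the question by means of a model. Let $Z:=\mathbb R^n\times\mathbb R^n$ and
$$C_0:=\{(a,b)\in Z:\ \mathrm{VIP}(F-b,P+a)\text{ has a solution}\},\qquad C:=\operatorname{cl}C_0 .$$
The set $C$ is convex (Lemma 2.3). With $\psi^*$ the Fenchel conjugate of $\psi$, define
$$E(a,b):=\beta\psi(a)+\alpha\psi^*(b/\alpha)-\langle a,b\rangle,\qquad M(t):=\{z\in C:E(z)<t\},$$
$$\Theta(\tau):=\big(\tau-\pi_\beta(\tau),\ \alpha\nabla\psi(\tau-\pi_\alpha(\tau))\big).$$
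Thus $C$ depends only on $(F,P)$, and $E$ only on $(\phi,\alpha,\beta)$.

**Theorem 1.1** *Let $F$ be continuous and monotone. Then:*

(i) *For every $t\in\mathbb R$, $\Theta$ restricts to a homotopy equivalence from $L(t)$ to $M(t)$.*

(ii) *$g_{\inf}=\min_CE$ and $g_\infty=\min_{\operatorname{bd}C}E$, where $\operatorname{bd}C$ is the boundary of $C$ in $Z$ and $\min\emptyset=+\infty$.*

Our main result shows that a generalized distance function can create barriers, and gives the exact parameter ranges in which this is impossible.

**Theorem 1.2** *Let $F$ be continuous and monotone. Suppose that either*

(i) *$\dfrac\beta\alpha\ge\dfrac K\mu$, or*

(ii) *$g_{\inf}=0$ (for instance, VIP$(F,P)$ has a solution) and $\dfrac\beta\alpha\ge\dfrac{(K-\mu)^2}{4\mu K}$.*

*Then $L(t)$ is contractible for every $t>g_{\inf}$.*

*Both bounds are sharp. If $0<\mu<K$ and $0<\alpha<\beta$ violate the inequality in (i), there are, with $n=2$, a function $\phi$ with these moduli, a set $P$ and an affine monotone $F$ for which some $L(t)$ is disconnected. If they violate the inequality in (ii), there is a disconnected example with $n=2$ and the same moduli in which the problem has a unique solution and $F$ is smooth with bounded, positive definite Jacobian.*

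In particular, solvable problems need no restriction on $\beta>\alpha$ when $\kappa\le3+2\sqrt2$, and this constant cannot be increased. The nonquadratic distance function exhibited in [5] has $\kappa=3$.

As in [5], a sequence $(\tau_k)$ is *minimizing* if $g_{\alpha\beta}(\tau_k)\to g_{\inf}$. For locally Lipschitz $F$, it is *stationary* if there are Clarke subgradients $\xi_k\in\partial g_{\alpha\beta}(\tau_k)$ with $\xi_k\to0$.

**Theorem 1.3** *Let $F$ be continuous and monotone.*

(i) *If $\beta/\alpha>K/\mu$, there are $a_*,r_*\in\mathbb R^n$ such that every minimizing sequence satisfies*
$$\tau_k-\pi_\beta(\tau_k)\to a_*,\qquad\tau_k-\pi_\alpha(\tau_k)\to r_* .$$
*The vector $d:=a_*-r_*$ satisfies $P+d\subset P$ and $\langle F(x),d\rangle\le-g_{\inf}$ for all $x\in P$.*

(ii) *All sets $L(t)$ are bounded if and only if VIP$(F-b,P)$ has a solution for every $b\in\mathbb R^n$.*

(iii) *If $F$ is locally Lipschitz and the conditions in (ii) fail, then $\min_{\operatorname{bd}C}E$ is the least limit of $g_{\alpha\beta}(\tau_k)$ along stationary sequences with $\|\tau_k\|\to\infty$.*

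When $g_{\inf}>0$, the vector $d$ in (i) certifies that the problem has no solution.

Section 2 fixes notation. Section 3 studies the set $C$ and a regularized equation associated with it. Theorems 1.1, 1.2 and 1.3 are proved in Sects. 4, 5 and 6, respectively.

## 2 Notations and Preliminary Results

We abbreviate $g_{\alpha\beta}$ to $g$. The normal cone and the support function of $P$ are denoted by $N_P$ and $\sigma_P$, and $[s]_+:=\max\{s,0\}$.

The representation in the next lemma is from [4] (see [5, Lemma 2.1]). The other assertions are standard; inequality (1) is [13, Theorem 2.1.12].

**Lemma 2.1** *The generalized distance functions are exactly the functions $\psi(\tau-x)$ with $\psi(0)=0$, $\nabla\psi(0)=0$, $\psi-\frac\mu2\|\cdot\|^2$ convex and $\nabla\psi$ $K$-Lipschitz. For such $\psi$, the conjugate $\psi^*$ is $C^1$, $\nabla\psi^*=(\nabla\psi)^{-1}$, and $\psi^*-\frac1{2K}\|\cdot\|^2$ is convex and nonnegative. Moreover,*
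$$\mu K\|x-x'\|^2+\|\nabla\psi(x)-\nabla\psi(x')\|^2\le(\mu+K)\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle.\tag{1}$$

By the Fenchel–Young inequality and Lemma 2.1,
$$E(a,b)\ge(\beta-\alpha)\psi(a),\qquad E(a,b)\ge\frac{\|b\|^2}{2\alpha K}-\langle a,b\rangle .$$
Hence $E$ is a nonnegative $C^1$ function with bounded level sets, and it vanishes only at $0$. The maps $\pi_\alpha,\pi_\beta$ are continuous by [5, Proposition 2.3], whose proof uses no regularity of $F$. So $g$ and $\Theta$ are continuous.

For $z=(a,b)\in Z$, put
$$c(z):=\langle a,b\rangle,\qquad Sz:=(b,a),\qquad z^\pm:=a\pm b .$$
Then $c(y+z)=c(y)+\langle Sy,z\rangle+c(z)$, and
$$4c(z)=\|z^+\|^2-\|z^-\|^2,\qquad2\langle y,z\rangle=\langle y^+,z^+\rangle+\langle y^-,z^-\rangle,\tag{2}$$
$$\langle w-v,S(w+v)\rangle=2c(w)-2c(v).\tag{3}$$

Write $w(\tau):=(\tau,F(\tau))$ and
$$\mathcal A:=\{w(\tau):\tau\in\mathbb R^n\},\qquad\mathcal B:=\{(x,-\nu):x\in P,\ \nu\in N_P(x)\},$$
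$$\mathcal D:=\{(x,-\nu):x\in P,\ \sigma_P(\nu)<\infty\}.$$
Directly from the definitions, $C_0=\mathcal A-\mathcal B$. On the convex set $\mathcal D\supset\mathcal B$ define
$$\gamma(x,-\nu):=\sigma_P(\nu)-\langle x,\nu\rangle .$$
Then $\gamma\ge0$, $\gamma=0$ on $\mathcal B$, and $\gamma-c$ is convex. We also have
$$c(w-w_0)\ge0\quad(w,w_0\in\mathcal A),\qquad c(v-v_0)\le\gamma(v_0)\quad(v\in\mathcal B,\ v_0\in\mathcal D).\tag{4}$$
The first inequality is monotonicity. For the second, with $v=(x,-\nu)$ and $v_0=(x_0,-\nu_0)$,
$$\langle x-x_0,\nu_0-\nu\rangle\le\langle x-x_0,\nu_0\rangle\le\gamma(v_0).$$

Since $F$ and $N_P$ are maximal monotone, Minty's parametrization [14, Chap. 12] gives the following.

**Lemma 2.2** *There are nonexpansive maps $U,V:\mathbb R^n\to\mathbb R^n$ such that*
$$\mathcal A=\{w:w^-=U(w^+)\},\qquad\mathcal B=\{v:v^+=V(v^-)\}.$$

The next lemma belongs to the theory of sums of monotone graphs, for which see Rocco and Martínez-Legaz [15]. We include a short proof.

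**Lemma 2.3** *The set $C$ is convex, and $\operatorname{int}C\subset C_0$.*

*Proof* Send $((\tau,x),(u,\nu))$ to $(w-v,S(w+v))$, where $w=(\tau,u)$ and $v=(x,-\nu)$. This is a linear bijection of $Z\times Z$, and by (3) it doubles the inner product of the two components. It therefore maps the graph of the maximal monotone operator $F\times N_P$ onto a maximal monotone graph, whose domain is $C_0$. In finite dimensions, such a domain has convex closure and contains the interior of that closure [14, Theorem 12.41]. □

**Lemma 2.4** *Let $X$ be a metric space and $\mathcal P(x,\varepsilon)$ a property. Suppose that each point has a neighborhood $W$ and a number $\eta_W\in(0,1)$ such that $\mathcal P$ holds on $W\times(0,\eta_W]$. Then there is a continuous $\eta:X\to(0,1)$ such that $\mathcal P(x,\varepsilon)$ holds whenever $0<\varepsilon\le\eta(x)$.*

*Proof* Average the numbers $\eta_W$ with a locally finite partition of unity subordinate to these neighborhoods. Each value $\eta(x)$ is at most $\eta_W$ for some $W$ containing $x$. □

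## 3 Difference of the Two Graphs

For $\varepsilon\in(0,1)$ let $T_\varepsilon:=I-\varepsilon S$. Then $\|T_\varepsilon\|\le2$ and
$$c(T_\varepsilon z)=(1+\varepsilon^2)c(z)-\varepsilon\|z\|^2.\tag{5}$$

**Proposition 3.1** *For $z\in Z$, $s>0$ and $\varepsilon\in(0,1)$, the equation*
$$w-sT_\varepsilon v=z,\qquad(w,v)\in\mathcal A\times\mathcal B,\tag{6}$$
*has a unique solution, which is continuous in $(z,s,\varepsilon)$. For $s=1$, denote it by $(w(R_\varepsilon(z)),v_\varepsilon(z))$ and put $e_\varepsilon(z):=\varepsilon Sv_\varepsilon(z)$, so that*
$$w(R_\varepsilon(z))-v_\varepsilon(z)=z-e_\varepsilon(z).\tag{7}$$
*Then, for every $\bar z\in C$,*
$$e_\varepsilon(z)\to0\quad\text{as }z\to\bar z\text{ in }Z\text{ and }\varepsilon\downarrow0.\tag{8}$$

*Proof* By Lemma 2.2, (6) amounts to $w^+=z^++s(1-\varepsilon)V(v^-)$ together with
$$v^-=\frac{U\big(z^++s(1-\varepsilon)V(v^-)\big)-z^-}{s(1+\varepsilon)} .$$
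The right side is a contraction in $v^-$ with constant $(1-\varepsilon)/(1+\varepsilon)$, and it is continuous in the parameters. This gives existence, uniqueness and continuity.

Now let $s=1$, and let $\Delta$ denote differences between the solutions for two right sides. Since $\Delta w=\Delta z+T_\varepsilon\Delta v$, (4) and (5) give
$$0\le c(\Delta w)\le\tfrac12\|\Delta z\|^2+2\|\Delta z\|\|\Delta v\|-\varepsilon\|\Delta v\|^2 .$$
Hence $\varepsilon\|\Delta v\|\le3\|\Delta z\|$. Any $(w_0,v_0)\in\mathcal A\times\mathcal B$ solves (6) with right side $w_0-v_0+\varepsilon Sv_0$. Therefore
$$\|e_\varepsilon(z)\|\le3\|z-(w_0-v_0)\|+4\varepsilon\|v_0\| .$$
As $w_0-v_0$ can be chosen arbitrarily close to $\bar z$, (8) follows. □

The following deformation is an implicit, regularized analogue of the best response dynamics, along which the classical gap function decreases [16].

**Proposition 3.2** *Let $w_0\in\mathcal A$, $v_0\in\mathcal D$, $s\in(0,1]$ and $\varepsilon\in(0,1)$. Let $(w,v)\in\mathcal A\times\mathcal B$ solve*
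$$w-w_0=sT_\varepsilon(v-v_0),\tag{9}$$
*and put $\tilde v:=(1-s)v_0+sv\in\mathcal D$. Then $\gamma(\tilde v)\le\gamma(v_0)$ and*
$$\|(w-\tilde v)-(w_0-v_0)\|\le\sqrt{2\varepsilon\gamma(v_0)},\qquad\|w-w_0\|\le2s\sqrt{2\gamma(v_0)/\varepsilon}.\tag{10}$$
*Consequently, $\mathcal A-\mathcal D\subset C$.*

*Proof* Apply $c$ to (9). By (4) and (5),
$$\varepsilon\|v-v_0\|^2\le(1+\varepsilon^2)c(v-v_0)\le2\gamma(v_0).$$
Since $(w-\tilde v)-(w_0-v_0)=-s\varepsilon S(v-v_0)$, this gives (10). It also shows that $c(v-v_0)\ge0$. The convexity of $\gamma-c$ now yields
$$\gamma(\tilde v)\le(1-s)\gamma(v_0)+s\gamma(v)-s(1-s)c(v-v_0)\le\gamma(v_0).$$
For the last assertion, take $s=1$ and let $\varepsilon\downarrow0$ in the first inequality of (10). □

Call a subspace $N\subset Z$ *neutral* if $c$ vanishes on both $N$ and $N^\perp$.

**Proposition 3.3** *There is a neutral subspace $N$ with $C+N=C$.*

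*Proof* Consider the convex cone $\mathcal K:=\{y:\sup_{z\in C}\langle y,z\rangle<\infty\}$. If $y\in\mathcal K$, then $\langle y,\cdot\rangle$ is bounded above on $\mathcal A$ and below on $\mathcal B$. For $\lambda>0$, take $w\in\mathcal A$ with $w^+=\lambda y^+$ and $v\in\mathcal B$ with $v^-=-\lambda y^-$. By (2) and Lemma 2.2,
$$2\langle y,w\rangle\ge\lambda\|y^+\|^2-\|y^-\|\big(\lambda\|y^+\|+\|U(0)\|\big),$$
$$2\langle y,v\rangle\le-\lambda\|y^-\|^2+\|y^+\|\big(\lambda\|y^-\|+\|V(0)\|\big).$$
Letting $\lambda\to\infty$ gives $\|y^+\|=\|y^-\|$, that is, $c(y)=0$.

Since $\mathcal K+\mathcal K\subset\mathcal K$, polarization shows that $c$ vanishes on the span of $\mathcal K$. As $y$ ranges over this span, $y^+\mapsto y^-$ is therefore a well-defined linear isometry. Extend it to an orthogonal map $O$ of $\mathbb R^n$ and put $N:=\{z:z^-=-Oz^+\}$. By (2),
$$N^\perp=\{y:y^-=Oy^+\}\supset\mathcal K,$$
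and $N$ is neutral. The set $C$ is an intersection of half-spaces with normals in $\mathcal K$, so $C+N=C$. □

**Remark 3.1** Restoring solvability by shifting the data is also the idea of the normal problem of Bauschke, Hare and Moursi [17]. The vanishing of $c$ on $\mathcal K$ is akin to the orthogonal decomposition of the minimal displacement vector in [18, 19].

## 4 D-Gap Function

For $\tau\in\mathbb R^n$ and $v\in\mathcal D$, let
$$\Lambda(\tau,v):=E(w(\tau)-v)+\gamma(v),\qquad\hat v(\tau):=w(\tau)-\Theta(\tau).$$

**Lemma 4.1** *The function $\Lambda(\tau,\cdot)$ is convex on $\mathcal D$, the point $\hat v(\tau)$ belongs to $\mathcal D$, and*
$$g(\tau)=\min_{v\in\mathcal D}\Lambda(\tau,v)=E(\Theta(\tau))+\gamma(\hat v(\tau)).\tag{11}$$
*In particular, $\gamma\circ\hat v$ is continuous, $\Theta(\tau)\in C$, and*
$$g(R_\varepsilon(z))\le E(z-e_\varepsilon(z)),\qquad\forall z\in Z,\ \varepsilon\in(0,1).\tag{12}$$

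*Proof* For $v=(x,-\nu)$ the terms $\langle x,\nu\rangle$ cancel, and
$$\Lambda(\tau,v)=-\Psi_\beta(x,\tau)+\Big[\alpha\psi^*\Big(\frac{F(\tau)+\nu}\alpha\Big)-\langle\tau,\nu\rangle+\sigma_P(\nu)\Big].$$
This is convex in $(x,\nu)$. The first term has minimum $-f_\beta(\tau)$ over $P$, attained at $\pi_\beta(\tau)$.

Apply the Fenchel–Young inequality at $\tau-\pi_\alpha(\tau)$ and use $\sigma_P(\nu)\ge\langle\pi_\alpha(\tau),\nu\rangle$. This shows that the bracket is at least $f_\alpha(\tau)$. Both inequalities are equalities for
$$\hat\nu:=\alpha\nabla\psi(\tau-\pi_\alpha(\tau))-F(\tau),$$
because the optimality of $\pi_\alpha(\tau)$ gives $\hat\nu\in N_P(\pi_\alpha(\tau))$. Since $\hat v(\tau)=(\pi_\beta(\tau),-\hat\nu)$, (11) holds. The remaining assertions follow from (11), Proposition 3.2 and (7). □

*Proof of Theorem 1.1* (i) By Lemma 4.1, $\Theta$ maps $L(t)$ into $M(t)$. By (8) and Lemma 2.4, there is a continuous $\eta_1:M(t)\to(0,1)$ such that
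$$E(z-\lambda e_\varepsilon(z))<t\quad\text{for }z\in M(t),\ 0<\varepsilon\le\eta_1(z),\ \lambda\in[0,1].\tag{13}$$
By (12), $\Phi(z):=R_{\eta_1(z)}(z)$ defines a continuous map $M(t)\to L(t)$. We show that it is a homotopy inverse of $\Theta$.

*The map $\Theta\circ\Phi$.* Let $z\in M(t)$, $\varepsilon=\eta_1(z)$, $\tau=\Phi(z)$ and $v=v_\varepsilon(z)$. The segment from $z$ to $w(\tau)-v$ lies in $M(t)$, by (7), (13) and the convexity of $C$. For every $v'$ on the segment $[v,\hat v(\tau)]\subset\mathcal D$, we have $w(\tau)-v'\in C$, and Lemma 4.1 gives
$$E(w(\tau)-v')\le\Lambda(\tau,v')\le\Lambda(\tau,v)=E(w(\tau)-v)<t .$$
So the segment from $w(\tau)-v$ to $\Theta(\tau)$ also lies in $M(t)$. Both segments depend continuously on $z$. They give a homotopy from the identity to $\Theta\circ\Phi$.

*The map $\Phi\circ\Theta$.* For $\tau\in L(t)$, put $w_0=w(\tau)$, $v_0=\hat v(\tau)$ and
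$$z_\lambda:=\Theta(\tau)+\lambda\varepsilon Sv_0,\qquad\lambda\in[0,1].$$
Consider the conditions
$$\gamma(v_0)+\max\big\{E(z):\|z-\Theta(\tau)\|\le\sqrt{2\varepsilon\gamma(v_0)}\big\}<t,\tag{14}$$
$$\max_{\lambda\in[0,1]}E(z_\lambda-e_\varepsilon(z_\lambda))<t.\tag{15}$$
As $\tau\to\bar\tau\in L(t)$ and $\varepsilon\downarrow0$, the left sides tend to $g(\bar\tau)$ and $E(\Theta(\bar\tau))$, by (11) and (8). Both limits are less than $t$. Lemma 2.4 gives a continuous $\eta_2:L(t)\to(0,1)$ such that (14) and (15) hold for $\varepsilon\le\eta_2(\tau)$. Take
$$\varepsilon=\min\{\eta_2(\tau),\eta_1(\Theta(\tau))\}$$
and follow three paths in succession.

(a) For $s\in(0,1]$, take the first component of the point $w$ given by (9), and for $s=0$ take $\tau$. This is jointly continuous in $(\tau,s)$, by Proposition 3.1 and the second inequality of (10). It stays in $L(t)$, by (11) with $v=\tilde v$, Proposition 3.2 and (14). It ends at $R_\varepsilon(z_1)$.

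(b) Follow $R_\varepsilon(z_\lambda)$ as $\lambda$ decreases from $1$ to $0$. This stays in $L(t)$ by (12) and (15).

(c) Follow $R_{\varepsilon'}(\Theta(\tau))$ as $\varepsilon'$ moves linearly from $\varepsilon$ to $\eta_1(\Theta(\tau))$. This stays in $L(t)$ by (12) and (13), and it ends at $\Phi(\Theta(\tau))$.

The paths depend continuously on $\tau$, which proves (i).

(ii) By (i), $L(t)$ is nonempty exactly when $M(t)$ is. Hence $g_{\inf}=\inf_CE$. Since $E$ has bounded level sets, its infimum over any nonempty closed set is attained.

Suppose that $\|\tau_k\|\to\infty$ and $g(\tau_k)\to\ell<\infty$. By (11), we may assume that $\Theta(\tau_k)\to z\in C$ with $E(z)\le\ell$. The vectors
$$y_k:=S(w(\tau_k)+\hat v(\tau_k))=S(2w(\tau_k)-\Theta(\tau_k))$$
satisfy $\|y_k\|\to\infty$, and we may assume that $y_k/\|y_k\|\to y$. For $(w,v)\in\mathcal A\times\mathcal B$, (3), (4) and (11) give
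$$\langle\Theta(\tau_k)-(w-v),\ y_k-S(w+v)\rangle\ge-2\gamma(\hat v(\tau_k))\ge-2g(\tau_k).$$
Dividing by $\|y_k\|$ and passing to the limit, we obtain $\langle z-(w-v),y\rangle\ge0$. Thus $y$ is a unit normal to $C$ at $z$, and $z\in\operatorname{bd}C$. This proves $g_\infty\ge\min_{\operatorname{bd}C}E$.

Conversely, let $z\in\operatorname{bd}C$. Choose $z_k\notin C$ with $z_k\to z$ and $\operatorname{dist}(z_k,C)<1$. Put
$$\varepsilon_k:=\operatorname{dist}(z_k,C)/k,\qquad\tau_k:=R_{\varepsilon_k}(z_k),\qquad v_k:=v_{\varepsilon_k}(z_k).$$
By (7), $\varepsilon_k\|v_k\|\ge\operatorname{dist}(z_k,C)$, so $\|v_k\|\ge k$. By (8), $w(\tau_k)-v_k\to z$. Hence $\|w(\tau_k)\|\to\infty$, and the continuity of $F$ forces $\|\tau_k\|\to\infty$. Now (12) gives $g_\infty\le E(z)$. □

For the classical D-gap function, both values are squared distances.

**Corollary 4.1** *Let $\phi(x,\tau)=\frac12\|x-\tau\|^2$ and*
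$$E_0(a,b):=\frac{\beta-\alpha}2\Big(\|a\|^2+\frac{\|b\|^2}{\alpha\beta}\Big).$$
*Then $g_{\inf}=\min_CE_0$ and $g_\infty=\min_{\operatorname{bd}C}E_0$.*

*Proof* Here $E$ is a positive definite quadratic form, and
$$E^*(p,q)=\frac{\|p\|^2+2\alpha\langle p,q\rangle+\alpha\beta\|q\|^2}{2(\beta-\alpha)}=E_0^*(p,q)+\frac{\alpha\,c(p,q)}{\beta-\alpha}.$$
Let $N$ be as in Proposition 3.3. By Fenchel duality,
$$\min_{z+N}E=\max_{y\in N^\perp}\{\langle y,z\rangle-E^*(y)\}.$$
Since $c=0$ on $N^\perp$, this equals $\min_{z+N}E_0$. Both $C$ and $\operatorname{bd}C$ are unions of translates of $N$, so Theorem 1.1(ii) gives the result. □

**Remark 4.1** By Lemma 2.3, $\operatorname{bd}C$ consists of the shifts that are limits of both solvable and unsolvable shifts. For quadratic $\phi$, the number $g_\infty$ is thus a squared distance to ill-posedness in the spirit of Renegar [20].

## 5 Contractibility of the Level Sets

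Below the threshold $K/\mu$, the function $E$ need not be convex. We use Proposition 3.3 to confine attention to the points at which $c(\nabla E)=0$.

**Lemma 5.1** *Let $N$ be neutral. Then $E$ is strongly convex on each set $z+N$, and its minimizer $m(z)$ there is continuous in $z$. The function $\bar E:=E\circ m$ is $C^1$, and*
$$\nabla\bar E(z)=\nabla E(m(z))\in N^\perp,\qquad\langle\nabla\bar E(z),z\rangle=\langle\nabla E(m(z)),m(z)\rangle.\tag{16}$$

*Proof* The function $E+c$ is strongly convex, and $c$ is affine on $z+N$. So $m(z)$ exists, is unique, and is characterized in $z+N$ by $\nabla E(m(z))\in N^\perp$. Since $E(m(z))\le E(z)$, the map $m$ is locally bounded, and uniqueness then gives continuity. For $h\in Z$,
$$E(m(z+h))-E(m(z+h)-h)\le\bar E(z+h)-\bar E(z)\le E(m(z)+h)-E(m(z)).$$
Both bounds equal $\langle\nabla E(m(z)),h\rangle+o(\|h\|)$, which gives the gradient formula. The last identity holds because $z-m(z)\in N$. □

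Let $\theta:=(\beta-\alpha)/\alpha$. To $z=(a,b)$ associate
$$r:=\nabla\psi^*(b/\alpha),\quad A:=\nabla\psi(a),\quad y:=\frac{r-a}\theta,\quad Y:=\frac{\nabla\psi(r)-A}\theta.\tag{17}$$
Then $b=\alpha A+(\beta-\alpha)Y$ and
$$\nabla E(z)=(\beta A-b,\ r-a)=\big((\beta-\alpha)(A-Y),\ \theta y\big).\tag{18}$$

**Lemma 5.2** *Suppose that $c(\nabla E(z))=0$. Then $\langle Y,y\rangle\ge0$ and*
$$\frac{\langle\nabla E(z),z\rangle}{\beta-\alpha}=\langle A-Y,a\rangle+\frac\beta\alpha\langle Y,y\rangle\ge\Big(\frac\beta\alpha-\frac{(K-\mu)^2}{4\mu K}\Big)\langle Y,y\rangle.\tag{19}$$

*Proof* By (18), the hypothesis means that $\langle A,y\rangle=\langle Y,y\rangle$. Hence $\langle b,y\rangle=\beta\langle Y,y\rangle$, which gives the equality in (19).

Applying (1) to the pairs $(a,0)$ and $(r,a)$, we get
$$\mu K\|a\|^2+\|A\|^2\le(\mu+K)\langle A,a\rangle,\qquad\mu K\|y\|^2+\|Y\|^2\le(\mu+K)\langle Y,y\rangle .$$
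In particular, both inner products are nonnegative. The Cauchy–Schwarz inequality for $(\sqrt{\mu K}\,a,A)$ and $(Y,\sqrt{\mu K}\,y)$ gives
$$\langle Y,a\rangle+\langle A,y\rangle\le\frac{\mu+K}{\sqrt{\mu K}}\sqrt{\langle A,a\rangle\langle Y,y\rangle}\le\langle A,a\rangle+\frac{(\mu+K)^2}{4\mu K}\langle Y,y\rangle .$$
Substituting $\langle A,y\rangle=\langle Y,y\rangle$, we obtain
$$\langle A-Y,a\rangle\ge-\frac{(K-\mu)^2}{4\mu K}\langle Y,y\rangle,$$
as required. □

*Proof of Theorem 1.2* Let $t>g_{\inf}$. By Theorem 1.1, it suffices to contract the nonempty set $M(t)$.

Assume (i). By Lemma 2.1, $E-Q$ is convex, where
$$Q(a,b):=\frac{\beta\mu}2\|a\|^2+\frac{\|b\|^2}{2\alpha K}-\langle a,b\rangle=\frac{\beta\mu-\alpha K}2\|a\|^2+\frac{\|b-\alpha Ka\|^2}{2\alpha K}.\tag{20}$$
Under (i), $Q$ is convex. Hence so are $E$ and $M(t)$.

Assume (ii). Since $E$ vanishes only at $0$, Theorem 1.1(ii) gives $0\in C$. Take $N$ from Proposition 3.3. By (16), $c(\nabla E(m(z)))=0$ for every $z$. So (16) and (19) give
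$$\langle\nabla\bar E(z),z\rangle\ge0,\qquad\forall z\in Z .$$
Thus $s\mapsto\bar E(sz)$ is nondecreasing on $[0,\infty)$.

Given $z\in M(t)$, first move along the segment from $z$ to $m(z)$. It lies in $M(t)$, because $C+N=C$ and $E$ is convex on $z+N$. Then follow $m(sz)$ as $s$ decreases from $1$ to $0$. We have $m(sz)\in sz+N\subset C$ and
$$E(m(sz))=\bar E(sz)\le\bar E(z)<t .$$
This path ends at $m(0)=0$ and depends continuously on $z$. So $M(t)$ is contractible.

The sharpness assertions are proved in the two examples below. □

**Example 5.1** Suppose that $\beta/\alpha<K/\mu$. Let $P=\mathbb R^2$ and $\psi(x)=\chi(x_1)+\chi(x_2)$, where
$$\chi(s):=\frac\mu2s^2+\frac{K-\mu}2[s-1/\mu]_+^2 .$$
By Lemma 2.1, this defines a generalized distance function with moduli $\mu,K$. With $s_0:=(\alpha+\beta)/2$, take the monotone map
$$F(x):=(s_0+x_1-x_2,\ s_0-x_1+x_2).$$
Since $f_\alpha=\alpha\psi^*(F/\alpha)$,
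$$g(x)=h(s_0+x_1-x_2)+h(s_0-x_1+x_2),\qquad h(s):=\alpha\chi^*(s/\alpha)-\beta\chi^*(s/\beta).$$
The second derivative of $\chi^*$ is $1/\mu$ on $(-\infty,1)$ and $1/K$ on $(1,\infty)$. Hence
$$h''=\frac1{\alpha K}-\frac1{\beta\mu}<0\quad\text{on }(\alpha,\beta).$$
For $t=2h(s_0)$, the set $L(t)$ misses the line $x_1=x_2$ and contains points on both sides of it. So it is disconnected.

**Example 5.2** Suppose that $\beta/\alpha<(K-\mu)^2/(4\mu K)$. Let $P=\{x\in\mathbb R^2:x_1=x_2\}$ and
$$\psi(x):=\frac\mu2x_1^2+\frac{K-\mu}2[x_1-K]_+^2+\frac K2x_2^2-\frac{K-\mu}2[x_2-\mu]_+^2 .$$
This again has moduli $\mu,K$. Here $\mathcal D$ is the neutral subspace $N:=P\times P^\perp$, and $\gamma=0$ on it. By (11), for any $F$,
$$g(x)=\bar E(x,F(x)).$$
Since $\bar E$ is constant on translates of $N$, there is a $C^1$ function $\Gamma$ with $\bar E(a,b)=\Gamma(a_1-a_2,b_1+b_2)$.

Put $\lambda:=2\mu K/(\mu+K)$ and consider $z=(a,b)$ given by
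$$a=(K,\mu),\qquad r=a+\theta\lambda(1,1),\qquad b=\alpha\nabla\psi(r).$$
The vectors in (17) are
$$A=\mu K(1,1),\qquad y=\lambda(1,1),\qquad Y=\lambda(K,\mu).$$
We have $A-Y\in P^\perp$ and $y\in P$. By (18), $\nabla E(z)\in N^\perp$, so $m(z)=z$. Moreover,
$$\langle Y,y\rangle=2\mu K\lambda,\qquad\langle A-Y,a\rangle=-\tfrac12\lambda(K-\mu)^2 .$$
Thus equality holds in (19), and $\langle\nabla\bar E(z),z\rangle<0$.

At $z$ we have $a_1-a_2=s_1:=K-\mu$ and $b_1+b_2=2\beta\mu K$. With $\omega:=2\beta\mu K/s_1$, the function $s\mapsto\Gamma(s,\omega s)$ therefore has negative derivative at $s_1$. Choose $s_2>s_1$ and $t>0$ such that
$$\Gamma(s_2,\omega s_2)<t<\Gamma(s_1,\omega s_1).$$
For $\delta>0$, let
$$F(x):=(-\omega x_2+\delta\arctan x_1,\ \ \omega x_1+\delta\arctan x_2).$$
Its Jacobian is bounded and has positive definite symmetric part. Hence $0$ is the unique solution of VIP$(F,P)$. Also,
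$$|F_1(x)+F_2(x)-\omega(x_1-x_2)|\le\pi\delta .$$
For small $\delta$, the continuity of $\Gamma$ gives $g>t$ on the whole line $x_1-x_2=s_1$, and $g<t$ on the line $x_1-x_2=s_2$. Since $g(0)=0$, the set $L(t)$ is disconnected.

**Remark 5.1** A stationary point of $g$ at which $\nabla F$ is positive definite solves the problem [4]. In Example 5.2, the solution is therefore the only stationary point. Nevertheless, no continuous path along which $g$ is nonincreasing leads from the line $x_1-x_2=s_2$ to the solution.

## 6 Minimizing and Stationary Sequences

*Proof of Theorem 1.3* (i) The form $Q$ in (20) is now positive definite. So $E$ has a unique minimizer $z_*=(a_*,b_*)$ on $C$, and
$$\langle\nabla E(z_*),z-z_*\rangle\ge0,\qquad\forall z\in C .$$
Since $E-Q$ is convex, (11) and Theorem 1.1(ii) give
$$g(\tau)-g_{\inf}\ge Q(\Theta(\tau)-z_*),\qquad\forall\tau\in\mathbb R^n .$$
Hence $\Theta(\tau_k)\to z_*$ along every minimizing sequence. This is the asserted convergence, with $r_*:=\nabla\psi^*(b_*/\alpha)$.

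By (18), the second component of $\nabla E(z_*)$ is $-d$. By convexity, for every $z\in C$,
$$\langle\nabla E(z_*),z\rangle\ge\langle\nabla E(z_*),z_*\rangle\ge E(z_*)-E(0)=g_{\inf}.$$
If $x\in P$ and $\sigma_P(\nu)<\infty$, then $(0,F(x)+\nu)\in\mathcal A-\mathcal D\subset C$. Therefore
$$\langle F(x)+\nu,d\rangle\le-g_{\inf}.$$
Taking $\nu=0$ gives the stated inequality. Scaling $\nu$ gives $\langle\nu,d\rangle\le0$ whenever $\sigma_P(\nu)<\infty$, and so $P+d\subset P$.

(ii) All sets $L(t)$ are bounded exactly when $g_\infty=+\infty$. By Theorem 1.1(ii), this means that $C=Z$. In that case $C_0=Z$ by Lemma 2.3, so every VIP$(F-b,P)$ is solvable.

Conversely, suppose that the closed convex set $C$ contains the subspace $\{0\}\times\mathbb R^n$. Then $C$ is invariant under translations by this subspace. The projection of $\mathcal A-\mathcal B$ onto the first factor is all of $\mathbb R^n$, so $C=Z$.

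(iii) Here $g_\infty=\min_{\operatorname{bd}C}E$ is finite, and no sequence with $\|\tau_k\|\to\infty$ gives a smaller limit. To attain this value we use the argument of Čaklović, Li and Willem [21].

Let $\ell_k:=\inf_{\|\tau\|\ge k}g(\tau)$, so that $\ell_k\uparrow g_\infty$. Choose $x_k$ with $\|x_k\|\ge k+2$ and $g(x_k)\le g_\infty+1/k$, and put $\varepsilon_k:=g_\infty+1/k-\ell_k$. Ekeland's variational principle gives $\tau_k$ with
$$\|\tau_k-x_k\|\le1,\qquad g(\tau_k)\le g(x_k),$$
which minimizes $g+\varepsilon_k\|\cdot-\tau_k\|$ over $\{\tau:\|\tau\|\ge k\}$. The point $\tau_k$ is interior to this set, and $g$ is locally Lipschitz [5, Remark 2.1]. Hence $\partial g(\tau_k)$ contains a vector of norm at most $\varepsilon_k\to0$. Finally, $\|\tau_k\|\to\infty$ and $g(\tau_k)\to g_\infty$. □

**Remark 6.1** Part (ii) replaces the strong monotonicity used in [7, 8] by a condition that is necessary and sufficient for monotone $F$ and does not involve $\phi,\alpha,\beta$. When it holds and $F$ is locally Lipschitz, every sequence with bounded values of $g$ is bounded. The boundedness of $\bigcup_k\partial F(\tau_k)$ required in [5, Theorem 1.1] is then automatic.
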